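# The alternating extragradient method without saddle points and with vanishing stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating extragradient method of Bonettini and Ruggiero solves smooth convex–concave minimax problems by explicit projection steps of adaptively chosen length. Its convergence theorem requires a saddle point and stepsizes bounded away from zero. This paper studies the unaveraged iterates, in finite dimension, when these hypotheses fail. The stepsizes are assumed to be bounded and to satisfy the original local test, or a weaker one. If they stay away from zero, the primal iterates approach the primal solution set whenever this set is nonempty and bounded. For the Lagrangian of a convex program with a unique solution, the primal iterates converge to that solution, with no constraint qualification, provided only that the stepsizes are not square summable. This condition cannot be dropped. For such programs backtracking enforces it when the data have locally Lipschitz gradients, although the multipliers may diverge and the stepsizes may tend to zero.

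## 1. Introduction

Variational models for images corrupted by Poisson noise combine the Kullback–Leibler (KL) divergence with a total variation (TV) or hypersurface (HS) penalty. They can be written as

$$\min_{x\in X}\ \sup_{y\in Y} F(x,y), \tag{1}$$

with $F$ smooth and convex–concave. For this problem Bonettini and Ruggiero [1] combined a scheme of Antipin [2] with a local stepsize test in the manner of Khobotov [3], obtaining the alternating extragradient method (AEM). Their main result [1, Theorem 1] states that the iterates converge to a saddle point, provided that one exists and that the accepted stepsizes $\alpha_k$ lie in an interval $[\alpha_{min},\alpha_{max}]$ with $\alpha_{min}>0$.

Both hypotheses may fail when further constraints are dualized. Without a constraint qualification, a program can have a solution and no Lagrange multiplier. There is then no saddle point whose distance from the iterates decreases. If the constraints are nonlinear, the curvature of $F(\cdot,y)$ also grows with the diverging multipliers, and the test can drive $\alpha_k$ to zero.

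Later adaptive methods [4, 5, 6, 7] allow larger steps or give convergence rates, but their results on the iterates concern problems having a primal–dual solution. The closest works that avoid this assumption are the following.

- Malitsky [8] considers the primal–dual hybrid gradient method with linear constraints and constant steps. If the objective is bounded below and the solution set is nonempty and bounded, the cluster points of the *averaged* primal iterates are optimal.
- Ryu, Liu and Yin [9] consider Douglas–Rachford splitting under strong duality. When its increments vanish, they identify the Cesàro limit and the lower limit of the objective values.
- Andrews, Carpentier and Taylor [10] treat unaveraged iterates of the augmented Lagrangian method. This method minimizes a subproblem at each iteration, and is analyzed as a proximal point method on the dual function.

The aim of this paper is to prove convergence of the explicit, unaveraged AEM iterates without saddle points. Assume that the stepsizes are bounded, pass the local test and satisfy $\sum_k\alpha_k^2=\infty$. Theorem 1 gives three conclusions, none of which needs a Lipschitz condition.

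1. If a saddle point exists, the iterates converge to one.
2. If the primal solution set is nonempty and bounded, and the stepsizes are bounded away from zero at least on average, the primal iterates approach that set.
3. If $F$ is the Lagrangian of a convex program with a unique solution, the primal iterates converge to it. No further condition on the stepsizes is needed.

The first statement contains [1, Theorem 1]. It is a routine extension, and the condition $\sum_k\alpha_k^2=\infty$ goes back to Brézis and Lions [11]. The other two are the contribution of the paper. The third implies that AEM with backtracking solves every convex program that has locally Lipschitz gradients and a unique solution (Corollary 2).

The starting point is an inequality of the type used for hybrid proximal extragradient and mirror-prox methods [12, 13]. We compare the iterates with exact proximal trajectories, which is a classical device [14]. The key step is Lemma 3.3. It shows that the mean oscillation of the primal variable controls the distance of the whole iterate from a point with very small residual, regardless of how small the steps are.

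Section 2 fixes the setting. Section 3 contains the convergence analysis, a backtracking implementation and an application to constrained KL models. Examples are given in Section 4 and conclusions in Section 5.

## 2. Primal–dual formulation

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be nonempty, closed and convex, and put $\mathcal D=X\times Y$. The function $F$ is continuously differentiable near $\mathcal D$. On $\mathcal D$ it is convex in $x$ and concave in $y$. We define

$$p(x)=\sup_{y\in Y}F(x,y),\qquad d(y)=\inf_{x\in X}F(x,y),\qquad p^*=\inf_X p,$$

and we call $X^*=\{x\in X: p(x)=p^*<\infty\}$ the primal solution set.

We say that (1) is a *convex program* if $Y$ is a cone and

$$F(x,y)=f(x)+\langle y,h(x)\rangle, \tag{2}$$

with $f,h$ continuously differentiable. In this case $p=f$ on the feasible set $\{x\in X:\langle q,h(x)\rangle\le0\ \ \forall q\in Y\}$, and $p=+\infty$ elsewhere. Convex inequalities, affine equalities and conic constraints are all included.

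For $z=(x,y)$ and $w=(u,v)$ in $\mathcal D$ we write

$$G(z,w)=F(x,v)-F(u,y)=-G(w,z).$$

Let $\mathcal T=(\nabla_xF,-\nabla_yF)+N_{\mathcal D}$, where $N_{\mathcal D}$ is the normal cone. This operator is maximal monotone [15], and its zeros are the saddle points. Convexity and concavity give

$$r\in\mathcal T(w)\quad\Longrightarrow\quad G(w,w')\le\langle r,w-w'\rangle\quad\forall w'\in\mathcal D. \tag{3}$$

For $\tau>0$ let $J_\tau=(I+\tau\mathcal T)^{-1}$ and $\rho_\tau(z)=\|z-J_\tau z\|$. These objects appear only in the proofs. The maps $J_\tau$ and $I-J_\tau$ are everywhere defined and nonexpansive [16, Chapter 23], and the following properties hold.

- **(P1)** $(z-J_\tau z)/\tau\in\mathcal T(J_\tau z)$, and $\rho_\tau$ is 1-Lipschitz.
- **(P2)** If $r\in\mathcal T(w)$, then $\rho_\tau(w)\le\tau\|r\|$.
- **(P3)** $\rho_\tau(z)$ is nondecreasing in $\tau$, and $\rho_\tau(z)/\tau$ is nonincreasing.

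Property (P2) follows from $w=J_\tau(w+\tau r)$. For (P3), monotonicity at $J_\tau z,J_\sigma z$ and the Cauchy–Schwarz inequality give $(\rho_\tau-\rho_\sigma)(\rho_\tau/\tau-\rho_\sigma/\sigma)\le0$.

The next lemma is standard.

**Lemma 2.1** *Let $X^*$ be nonempty and bounded, and let $x^*\in X^*$. Then $\sup_Yd=p^*$. Moreover, there are a finite set $V\subset Y$ and constants $c,c'>0$ such that*

$$\max_{v\in V}F(x,v)\ge p^*+c\|x-x^*\|-c'\qquad\forall x\in X.$$

*Proof.* Fix $\eta>0$ and a closed ball $\mathbb B$, centred at $x^*$, whose interior contains $X^*$. By compactness there is a finite set $V\subset Y$ such that $p_V=\max_{v\in V}F(\cdot,v)$ exceeds $p^*$ on $X\cap\partial\mathbb B$ and exceeds $p^*-\eta$ on $X\cap\mathbb B$. Since $p_V$ is convex and $p_V(x^*)\le p^*$, there is $c>0$ with $p_V(x)\ge p^*+c\|x-x^*\|$ on $X\setminus\mathbb B$. This proves the second claim, and shows that $p_V\ge p^*-\eta$ on $X$.

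The minimax equality holds for a continuous convex–concave function on a product of closed convex sets, one of which is bounded [17, Corollary 37.3.2]. Applied on $X\times\operatorname{conv}V$, it gives $\sup_Yd\ge p^*-\eta$. The inequality $d\le p^*$ always holds. □

## 3. The alternating extragradient method

Starting from $z_0=(x_0,y_0)\in\mathcal D$, the method of [1] computes

$$\begin{aligned}
\bar y_k&=P_Y\big(y_k+\alpha_k\nabla_yF(x_k,y_k)\big),\\
x_{k+1}&=P_X\big(x_k-\alpha_k\nabla_xF(x_k,\bar y_k)\big),\\
y_{k+1}&=P_Y\big(y_k+\alpha_k\nabla_yF(x_{k+1},y_k)\big).
\end{aligned}\tag{4}$$

Denote the three gradients in (4), in this order, by $g^0_k$, $g^x_k$, $g^1_k$. For a fixed $\epsilon\in(0,1)$, the test in [1] is

$$2\alpha_kA_k+2\alpha_k^2B_k^2\le1-\epsilon,\qquad 2\alpha_kC_k\le1-\epsilon, \tag{5}$$

where, with the convention $0/0=0$,

$$A_k=\frac{\|\nabla_xF(x_{k+1},\bar y_k)-g_k^x\|}{\|x_{k+1}-x_k\|},\quad B_k=\frac{\|g_k^1-g_k^0\|}{\|x_{k+1}-x_k\|},\quad C_k=\frac{\|\nabla_yF(x_{k+1},\bar y_k)-g_k^1\|}{\|\bar y_k-y_k\|}.$$

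We use a weaker test based on function values, in the spirit of [4, 5]. Put

$$z_k=(x_k,y_k),\qquad \tilde z_k=(\tilde x_k,\tilde y_k)=(x_{k+1},\bar y_k),\qquad \Delta_k^2=\|\tilde z_k-z_k\|^2+\|z_{k+1}-\tilde z_k\|^2,$$

$$D_k^x=F(\tilde z_k)-F(x_k,\bar y_k)-\langle g_k^x,x_{k+1}-x_k\rangle,\qquad D_k^y=F(x_{k+1},y_k)+\langle g_k^1,\bar y_k-y_k\rangle-F(\tilde z_k).$$

The test is

$$2\alpha_k\big(D_k^x+D_k^y+\langle g_k^1-g_k^0,\,y_{k+1}-\bar y_k\rangle\big)\le(1-\epsilon)\Delta_k^2. \tag{6}$$

### 3.1. Convergence analysis

The first lemma is essentially the estimate of [1], with the gap term retained and an arbitrary comparison point.

**Lemma 3.1** *Condition (5) implies (6). Condition (6) implies*

$$2\alpha_kG(\tilde z_k,w)+\epsilon\Delta_k^2\le\|z_k-w\|^2-\|z_{k+1}-w\|^2\qquad\forall w\in\mathcal D. \tag{7}$$

*Proof.* Convexity and concavity give $D_k^x\le A_k\|x_{k+1}-x_k\|^2$ and $D_k^y\le C_k\|\bar y_k-y_k\|^2$. Since $P_Y$ is nonexpansive, the inner product in (6) is at most $\alpha_kB_k^2\|x_{k+1}-x_k\|^2$. Hence (5) implies (6).

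If $b=P_\Omega(a+\alpha g)$ with $\Omega$ closed and convex, then for every $c\in\Omega$

$$2\alpha\langle g,c-b\rangle\le\|a-c\|^2-\|b-c\|^2-\|b-a\|^2.$$

Apply this to the three lines of (4), with $c=y_{k+1}$, $c=u$ and $c=v$ respectively. The sum is

$$2\alpha_k\big[\langle g_k^x,x_{k+1}-u\rangle+\langle g_k^1,v-\bar y_k\rangle-\langle g_k^1-g_k^0,y_{k+1}-\bar y_k\rangle\big]\le\|z_k-w\|^2-\|z_{k+1}-w\|^2-\Delta_k^2.$$

By convexity and concavity,

$$F(\tilde z_k)-F(u,\bar y_k)\le\langle g_k^x,x_{k+1}-u\rangle+D_k^x,\qquad F(x_{k+1},v)-F(\tilde z_k)\le\langle g_k^1,v-\bar y_k\rangle+D_k^y.$$

Together with (6), these inequalities give (7). □

From here to Theorem 1 we use only (7) and the fact that $z_k,\tilde z_k\in\mathcal D$. We assume $0<\alpha_k\le\alpha_{max}$. After multiplying $F$ by $\alpha_{max}$ and dividing the steps by it, we may take $\alpha_k\le1$. We write

$$t_k=\sum_{i<k}\alpha_i,\qquad s_k=\sum_{i<k}\alpha_i^2\le t_k.$$

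The letter $K$ denotes constants that depend only on $\epsilon$.

**Lemma 3.2** *For every $j$ we have $\rho_{\alpha_j}(z_j)\le2\Delta_j$. Moreover, for $j\le l$ and $\tau>0$,*

$$\rho_\tau(z_l)^2+\sum_{i=j}^{l-1}\Delta_i^2\le K\Big(1+\frac{s_l-s_j}{\tau^2}\Big)\rho_\tau(z_j)^2. \tag{8}$$

*Proof.* Take any point $w_i$, and let $w_{i+1}=J_{\alpha_i}w_i$ and $\xi_i=w_i-w_{i+1}$. By (7) with $w=w_{i+1}$, and by (3),

$$\begin{aligned}
\|z_{i+1}-w_{i+1}\|^2+\epsilon\Delta_i^2&\le\|z_i-w_{i+1}\|^2+2\langle\xi_i,w_{i+1}-\tilde z_i\rangle\\
&=\|z_i-w_i\|^2-\|\xi_i\|^2+2\langle\xi_i,z_i-\tilde z_i\rangle\\
&\le\|z_i-w_i\|^2-\|\xi_i\|^2+2\|\xi_i\|\Delta_i.
\end{aligned}\tag{9}$$

The choice $w_i=z_i$ gives the first claim.

Now start the recursion from $w_j=J_\tau z_j$, and put $r=\rho_\tau(z_j)/\tau$. By (P1), (P2) and induction, $\mathcal T(w_i)$ contains a vector of norm at most $r$, and $\|\xi_i\|\le\alpha_ir$, for all $i\ge j$. Use $2\|\xi_i\|\Delta_i\le\frac\epsilon2\Delta_i^2+\frac2\epsilon\|\xi_i\|^2$ in (9) and sum:

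$$\|z_l-w_l\|^2+\frac\epsilon2\sum_{i=j}^{l-1}\Delta_i^2\le\tau^2r^2+\frac2\epsilon(s_l-s_j)r^2.$$

Finally, $\rho_\tau(z_l)\le\|z_l-w_l\|+\tau r$ by (P1) and (P2). □

In Lemmas 3.3–3.6 **the set $X^*$ is nonempty and bounded**. We fix $x^*\in X^*$ and put

$$R_N=1+\max_{k\le N}\|x_k-x^*\|,\qquad V_N=\frac1{t_N}\sum_{k<N}\alpha_k\|x_k-x^*\|^2\le R_N^2.$$

For $v\in Y$ with $d(v)>-\infty$, let $w^\circ=(x^*,v)$ and $\vartheta=p^*-d(v)$. Then $G(w^\circ,z)\le\vartheta$ for all $z\in\mathcal D$, so summing (7) gives

$$\|z_N-w^\circ\|^2+\epsilon\sum_{k<N}\Delta_k^2\le\|z_0-w^\circ\|^2+2\vartheta t_N. \tag{10}$$

By Lemma 2.1, $\vartheta$ can be made arbitrarily small. Hence, if $t_N\to\infty$,

$$\|z_N\|^2+R_N^2+\sum_{k<N}\Delta_k^2=o(t_N). \tag{11}$$

We now prove the main estimate.

**Lemma 3.3** *Let $t_N\ge1$ and $\tau=\sqrt{t_N}$. For $w^\circ$ and $\vartheta$ as above,*

$$\rho_\tau(z_N)^2\le K\Big(V_N+\vartheta+\frac{\|z_0-w^\circ\|^2+R_N^2}{\tau}\Big). \tag{12}$$

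*Proof.* Put $\Gamma=\|z_0-w^\circ\|^2+\tau\vartheta$. For $w=J_\tau z_0$, inequality (3) gives

$$-\tau\vartheta\le\tau G(w,w^\circ)\le\langle z_0-w,z_0-w^\circ\rangle-\rho_\tau(z_0)^2,$$

so that $\rho_\tau(z_0)^2\le2\Gamma$. Since $s_N\le\tau^2$, (8) yields

$$\sum_{k<N}\Delta_k^2\le K\Gamma. \tag{13}$$

*Step 1: moving averages.* Let $\gamma_k=\alpha_k/\tau\le1$, so that $\sum_{k<N}\gamma_k=\tau$. We add an index $-1$ by setting

$$z_{-1}=z_0,\qquad \tilde z_{-1}=w^\circ,\qquad \Delta_{-1}=\|z_0-w^\circ\|.$$

For a sequence $(\phi_j)_{j\ge-1}$ define

$$M_0[\phi_j]=\phi_{-1},\qquad M_{k+1}[\phi_j]=(1-\gamma_k)M_k[\phi_j]+\gamma_k\phi_k.$$

Thus $M_k[\phi_j]$ is a convex combination of $\phi_{-1},\dots,\phi_{k-1}$. The averaged index is always $j$. For nonnegative sequences, summing the recursion gives

$$\sum_{k<N}\gamma_kM_k[\phi_j]\le\phi_{-1}+\sum_{k<N}\gamma_k\phi_k. \tag{14}$$

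Let $e_0=2\tau\vartheta$ and $e_{k+1}=(1-\gamma_k)e_k+\Delta_k^2$. By (13),

$$e_N+\sum_{k<N}\gamma_ke_k=e_0+\sum_{k<N}\Delta_k^2\le K\Gamma. \tag{15}$$

Suppose that $\phi_{-1}\le\vartheta$, $a_{-1}=a_0$, and $2\alpha_j\phi_j\le a_j-a_{j+1}+\Delta_j^2$ for $j\ge0$. Then

$$2\tau M_k[\phi_j]\le M_k[a_j]-a_k+e_k.$$

Indeed, this holds for $k=0$. To pass from $k$ to $k+1$, multiply it by $1-\gamma_k$ and add the hypothesis for $j=k$.

We apply this observation twice: to (7), and to (7) with comparison point $(u,\tilde y_j)$. For all $w\in\mathcal D$ and $u\in X$ we obtain

$$2\tau M_k[G(\tilde z_j,w)]\le M_k[\|z_j-w\|^2]-\|z_k-w\|^2+e_k, \tag{16}$$

$$2\tau M_k[F(\tilde z_j)-F(u,\tilde y_j)]\le M_k[\|x_j-u\|^2]+e_k. \tag{17}$$

*Step 2: the primal oscillation controls the dual one.* Define

$$Q_k=M_k[\|y_k-\tilde y_j\|^2],\qquad Q_k'=M_k[\|y_{k+1}-\tilde y_j\|^2],\qquad m_k=M_k[F(\tilde z_j)].$$

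Apply (7) with comparison point $(\tilde x_k,\tilde y_j)$ and average over $j$:

$$Q_k'\le Q_k+2\alpha_k\big(F(\tilde z_k)-m_k\big)+2\alpha_kM_k[F(\tilde z_j)-F(\tilde x_k,\tilde y_j)]+\Delta_k^2.$$

The second term on the right equals $2\tau(m_{k+1}-m_k)$. The third is estimated by (17) with $u=\tilde x_k$. Moreover, $Q_{k+1}\le(1-\gamma_k)Q_k'+\Delta_k^2$. Therefore

$$\gamma_kQ_k'\le Q_k-Q_{k+1}+2\tau(m_{k+1}-m_k)+\gamma_k\big(M_k[\|x_j-\tilde x_k\|^2]+e_k\big)+2\Delta_k^2. \tag{18}$$

We have $Q_0\le\Gamma$ and $m_0=F(w^\circ)\ge p^*-\vartheta$. Inequality (17) with $u=x^*$ gives $2\tau(m_N-p^*)\le R_N^2+e_N$.

Next, $\|x_j-\tilde x_k\|$ and $\|x_j-x_k\|$ are both at most $\|x_j-x^*\|+\|x_k-x^*\|+\Delta_k$, and $\sum_{k<N}\gamma_k\|x_k-x^*\|^2=\tau V_N$. Hence (13) and (14) give

$$\sum_{k<N}\gamma_kM_k\big[\|x_j-\tilde x_k\|^2+\|x_j-x_k\|^2+\Delta_j^2\big]\le K(\Gamma+\tau V_N). \tag{19}$$

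Summing (18), and using (13), (15) and (19), we find

$$\sum_{k<N}\gamma_kQ_k'\le K(\Gamma+R_N^2+\tau V_N). \tag{20}$$

*Step 3: from oscillation to residual.* Take $w=J_\tau z_k$ in (16) and put $\xi=z_k-w$. By (3),

$$\tau G(\tilde z_j,w)\ge\|\xi\|^2+\langle\xi,\tilde z_j-z_k\rangle.$$

Also, $\|z_j-w\|^2-\|z_k-w\|^2=\|z_j-z_k\|^2+2\langle\xi,z_j-z_k\rangle$. Consequently

$$2\|\xi\|^2\le M_k\big[\|z_j-z_k\|^2+2\langle\xi,z_j-\tilde z_j\rangle\big]+e_k.$$

We have $2\langle\xi,z_j-\tilde z_j\rangle\le\|\xi\|^2+\Delta_j^2$ and $\|y_j-y_k\|\le\Delta_j+\|\tilde y_j-y_{k+1}\|+\sqrt2\,\Delta_k$. It follows that

$$\rho_\tau(z_k)^2\le M_k\big[\|x_j-x_k\|^2+4\Delta_j^2\big]+3Q_k'+6\Delta_k^2+e_k.$$

By (13), (15), (19) and (20),

$$\sum_{k<N}\gamma_k\rho_\tau(z_k)^2\le K(\Gamma+R_N^2+\tau V_N).$$

The weights sum to $\tau$, so $\rho_\tau(z_k)^2\le K\big(V_N+(\Gamma+R_N^2)/\tau\big)$ for some $k<N$. Since $s_N-s_k\le\tau^2$, (8) carries this bound from $z_k$ to $z_N$. □

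At a shorter scale, determined by the squared stepsizes, the bound improves.

**Lemma 3.4** *Assume $s_N\to\infty$. For each $\eta>0$ there is $\lambda>0$ such that $\rho_{\lambda\sqrt{s_N}}(z_N)\le\eta R_N$ for all large $N$. In particular, $\rho_1(z_N)=o(R_N)$.*

*Proof.* Fix $w^\circ$. In this proof, $K'$ denotes constants independent of $N$ and $\lambda$. Take $\lambda\in(0,1/2)$ and $s_N\ge\lambda^{-2}$. Put $\sigma=\lambda\sqrt{s_N}\ge1$ and $r_j=s_N-s_j$.

Let $j_0$ be the first index with $s_{j_0}\ge s_N/2$. Then $r_{j_0}\le t_{j_0}$ and $r_{j_0}+1\ge s_N/2$. Lemma 3.3 at the index $j_0$, followed by (8) with $\tau=\sqrt{t_{j_0}}$, gives

$$\sum_{j=j_0}^{N-1}\Delta_j^2\le K'R_N^2.$$

Let $j_1$ be the first index, not smaller than $j_0$, with $r_{j_1}<\sigma^2$. Since $r_j-r_{j+1}=\alpha_j^2\le1$,

$$\sum_{j=j_0}^{j_1-1}\frac{\alpha_j^2}{r_j}\ge\sum_{j=j_0}^{j_1-1}\frac{r_j-r_{j+1}}{r_{j+1}+1}\ge\ln\frac{r_{j_0}+1}{r_{j_1}+1}\ge\ln\frac1{4\lambda^2}>0.$$

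Hence some $j$ with $r_j\ge\sigma^2$ satisfies

$$\frac{r_j\Delta_j^2}{\alpha_j^2}\le\frac{K'R_N^2}{\ln(1/(4\lambda^2))}.$$

By (P3) and Lemma 3.2, $\rho_\sigma(z_j)\le2\sigma\Delta_j/\alpha_j$. Then (8) gives

$$\rho_\sigma(z_N)^2\le K\,\frac{2r_j}{\sigma^2}\cdot\frac{4\sigma^2\Delta_j^2}{\alpha_j^2}\le\frac{K'R_N^2}{\ln(1/(4\lambda^2))}.$$

It remains to choose $\lambda$ small. The last assertion follows from (P3). □

**Lemma 3.5** *Assume $t_N\to\infty$. Suppose that for each $\eta>0$ there is $\lambda>0$ with $\rho_{\lambda\sqrt{t_N}}(z_N)\le\eta R_N$ for all large $N$. Then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k,X^*)\to0$.*

*Proof.* Fix $\eta$ and the corresponding $\lambda$. Let $\tau_N=\lambda\sqrt{t_N}$ and $w_N=(u_N,v_N)=J_{\tau_N}z_N$. For large $N$ we have $\|w_N-z_N\|\le\eta R_N$, so $\|w_N\|=o(\tau_N)$ by (11). For every fixed $v\in Y$, (3) gives

$$F(u_N,v)-p^*\le G\big(w_N,(x^*,v)\big)\le\eta R_N\,\frac{\|w_N-(x^*,v)\|}{\tau_N}=o(R_N). \tag{21}$$

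Using the finite set $V$ of Lemma 2.1, we obtain

$$\|x_N-x^*\|\le c'/c+(\eta+o(1))R_N.$$

If $R_N\to\infty$, then $R_N=1+\|x_N-x^*\|$ for infinitely many $N$. This contradicts the last inequality with $\eta=1/2$. Hence $R_N\le R$ for some $R$.

Now $\{u_N\}$ is bounded, and (21) shows that its cluster points belong to $X^*$. Thus $\limsup_N\operatorname{dist}(x_N,X^*)\le\eta R$, and $\eta$ is arbitrary. □

The last lemma is the one that allows the stepsizes to vanish.

**Lemma 3.6** *Let (1) be a convex program with $X^*=\{x^*\}$. If $t_k\to\infty$ and $\rho_1(z_k)=o(R_k)$, then $x_k\to x^*$.*

*Proof.* We measure infeasibility on $X$ by

$$\nu_0(u)=\max_{q\in Y,\ \|q\|\le1}\langle q,h(u)\rangle,\qquad \nu(x)=\inf_{u\in X}\{\nu_0(u)+\|x-u\|\}.$$

The function $\nu_0$ is nonnegative, continuous and convex. Hence $\nu$ is nonnegative, convex and 1-Lipschitz, and it vanishes exactly on the feasible set.

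Let $(u,v)=J_1z_k$. Since $Y$ is a convex cone, we may use (3) with $w'=(u,v+q)$, $q\in Y$. This gives $\nu_0(u)\le\rho_1(z_k)$. Therefore

$$\nu(\tilde x_k)\le2\rho_1(z_k)+\Delta_k. \tag{22}$$

Inequality (7) with $w=(x^*,0)$, together with $F(x^*,\tilde y_k)\le p^*$, gives

$$2\sum_{k<N}\alpha_k\big(f(\tilde x_k)-p^*\big)\le\|z_0-(x^*,0)\|^2. \tag{23}$$

Fix $\eta>0$, and let $\mathbb B$ be the closed ball of radius $\eta$ about $x^*$. The continuous convex functions $\psi_\mu=f-p^*+\mu\nu$, $\mu>0$, are nondecreasing in $\mu$ and vanish at $x^*$. By uniqueness of the solution, at every other point of $X$ they are positive for large $\mu$.

By compactness there are $c>0$ and $\mu$ with $\psi_\mu\ge c\eta$ on $X\cap\partial\mathbb B$. After enlarging $\mu$, we also have $\psi_\mu\ge-c\eta$ on $X\cap\mathbb B$. Convexity gives $\psi_\mu(x)\ge c\|x-x^*\|$ on $X\setminus\mathbb B$. Hence

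$$\|x-x^*\|\le2\eta+\psi_\mu(x)/c\qquad\forall x\in X. \tag{24}$$

We average (24) at the points $\tilde x_k$, $k<N$, with weights $\alpha_k/t_N$. The average of $\Delta_k$ is at most $(\sum_{k<N}\Delta_k^2/t_N)^{1/2}$, which tends to zero by (11). The average of $\rho_1(z_k)$ is $o(R_N)$, because $R_k$ is nondecreasing and $t_N\to\infty$. Using (22), (23) and $\|x_k-\tilde x_k\|\le\Delta_k$, we obtain

$$\frac1{t_N}\sum_{k<N}\alpha_k\|x_k-x^*\|\le2\eta+o(R_N).$$

Since $R_N\ge1$ and $\eta$ is arbitrary, the left-hand side is $o(R_N)$. Consequently $V_N=o(R_N^2)$.

Lemma 3.3 now gives $\limsup_N\rho_{\sqrt{t_N}}(z_N)^2/R_N^2\le K\vartheta$. By Lemma 2.1, $\vartheta$ is arbitrarily small. Thus Lemma 3.5 applies with $\lambda=1$. □

We can now prove the main result.

**Theorem 1** *Let $F$ be continuously differentiable near $\mathcal D$ and convex–concave on $\mathcal D$. Let $\{(x_k,y_k)\}$ be generated by (4), with stepsizes that satisfy (5), or more generally (6), and*

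$$0<\alpha_k\le\alpha_{max},\qquad\sum_k\alpha_k^2=\infty.$$

*(i) If $F$ has a saddle point, then $(x_k,y_k)$ converges to a saddle point.*

*(ii) Suppose that $X^*$ is nonempty and bounded, and that*

$$\inf_{N\ge1}\ \frac{\sum_{k<N}\alpha_k^2}{\sum_{k<N}\alpha_k}>0, \tag{25}$$

*as is the case when $\inf_k\alpha_k>0$. Then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k,X^*)\to0$.*

*(iii) If (1) is a convex program with a unique solution $x^*$, then $x_k\to x^*$.*

*In (ii) and (iii) no saddle point is required. If there is none, then $\|y_k\|\to\infty$.*

*Proof.* (i) For a saddle point $z^*$ we have $G(\tilde z_k,z^*)\ge0$. By (7), $\|z_k-z^*\|$ is nonincreasing and $\sum_k\Delta_k^2<\infty$. Since $\sum_k\alpha_k^2=\infty$, it follows that $\liminf_k\Delta_k/\alpha_k=0$. By (P3) and Lemma 3.2, $\rho_1(z_k)\le2\Delta_k/\alpha_k$. Hence some cluster point of $\{z_k\}$ is a zero of $\rho_1$, that is, a saddle point. The distance to this point is nonincreasing, so the whole sequence converges to it.

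(ii) By (25), $s_N\ge at_N$ for some $a>0$. Lemma 3.4 and (P3) then give the hypothesis of Lemma 3.5.

(iii) Lemma 3.4 gives $\rho_1(z_k)=o(R_k)$, and Lemma 3.6 applies.

In (ii) and (iii) the sequence $R_k$ is bounded, so $\rho_1(z_k)\to0$ by Lemma 3.4. Every cluster point of $\{z_k\}$ is therefore a saddle point. This proves the last assertion. □

Inequality (7) is symmetric in the two players, so (ii) has a dual counterpart for $\{y_k\}$. The next result shows what remains of (ii) with no assumption on $X^*$.

**Corollary 1** *Let $F$ and the stepsizes be as in Theorem 1, and assume (25) and $p^*<\infty$. Then either $\|x_k\|\to\infty$, or $\{x_k\}$ is bounded and all its cluster points belong to $X^*$.*

*Proof.* Choose $u^\circ$ with $p(u^\circ)<\infty$. Let $\mathcal R$ be the recession cone of the closed convex set $\{x\in X:p(x)\le p(u^\circ)\}$, and let $\Pi$ be the orthogonal projector onto the span of $\mathcal R$.

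For $\omega\in\mathcal R$, take $w=(u^\circ+\mu\omega,\bar y_k)$ in (7). The left-hand side stays bounded below as $\mu\to\infty$, whence $\langle x_{k+1}-x_k,\omega\rangle\ge0$. Suppose that $\{x_k\}$ has a bounded subsequence. Then all these monotone sequences $\langle x_k,\omega\rangle$ are bounded. So there is $R\ge\|\Pi u^\circ\|$ with $\|\Pi x_k\|\le R$ for all $k$.

Replace $X$ by $X'=\{x\in X:\|\Pi x\|\le R+1\}$. The points $x_k$ and $\tilde x_k=x_{k+1}$ lie in $X'$, and (7) remains valid. The set $\{x\in X':p(x)\le p(u^\circ)\}$ is nonempty and has no nonzero recession direction, so it is compact. Hence the restricted problem has a nonempty bounded solution set.

By the proof of Theorem 1(ii), $\{x_k\}$ is bounded and its cluster points minimize $p$ on $X'$. The added constraint is inactive at these points, so by convexity they minimize $p$ on $X$. □

A practical realization is given below. Step 1 allows the choice suggested in [1], namely the mean of the most recent stepsizes.

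> **Algorithm AEM with backtracking**
>
> Choose $z_0\in\mathcal D$, $\theta,\epsilon\in(0,1)$ and $\alpha_{max}>0$. For $k=0,1,\dots$:
>
> STEP 1. Choose $\alpha\in(0,\alpha_{max}]$, with $\alpha\ge\min_{i<k}\alpha_i$ if $k\ge1$.
>
> STEP 2. Compute the points (4) with stepsize $\alpha$.
>
> STEP 3. If (6) holds, accept them and set $\alpha_k=\alpha$. Otherwise set $\alpha\leftarrow\theta\alpha$ and return to Step 2.

One may use (5) in Step 3 without changing the next statement or its proof.

**Corollary 2** *The algorithm is well defined in both of the following cases.*

*(a) If $\nabla F$ is Lipschitz on $\mathcal D$ and $X^*$ is nonempty and bounded, then $\operatorname{dist}(x_k,X^*)\to0$.*

*(b) Let (1) be a convex program with a unique solution $x^*$. If $\nabla f$ and the Jacobian of $h$ are Lipschitz on bounded subsets of $X$, then $\sum_k\alpha_k^2=\infty$ and $x_k\to x^*$.*

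*Proof.* (a) The ratios $A_k,B_k,C_k$ are uniformly bounded. Every trial step below a fixed threshold therefore satisfies (5), and $\inf_k\alpha_k>0$. Apply Theorem 1(ii).

(b) We claim that for each $R$ there is $c_R>0$ such that, when $\|x_k\|\le R$, every trial step $\alpha\le c_R/(1+\|y_k\|)$ is accepted. Indeed, for small $c_R$ the trial points satisfy

$$\|\bar y_k-y_k\|\le\alpha\|h(x_k)\|\le1,\qquad\|x_{k+1}-x_k\|\le\alpha\|\nabla_xF(x_k,\bar y_k)\|\le1.$$

Let $L$ be a Lipschitz constant of $\nabla f$, $h$ and its Jacobian on $\{x\in X:\|x\|\le R+1\}$. Then $A_k\le L(2+\|y_k\|)$, $B_k\le L$ and $C_k=0$. Thus (5) holds after decreasing $c_R$ if necessary. In particular, each backtracking loop terminates.

Suppose, by contradiction, that $s_k$ is bounded. Then $\rho_1(z_k)$ is bounded, by (8). If $\{x_k\}$ were unbounded, we would have $R_k\to\infty$, hence $\rho_1(z_k)=o(R_k)$, and also $t_k\to\infty$ by (10). Lemma 3.6 would then give $x_k\to x^*$, which is absurd. So $\|x_k\|\le R$ for some $R$.

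The claim, Step 1 and induction now give

$$\alpha_k\ge\min\Big\{\alpha_0,\ \frac{\theta c_R}{1+\max_{i\le k}\|y_i\|}\Big\}.$$

By (10), $\max_{i\le k}\|y_i\|=O(\sqrt{k+1})$. Hence $\alpha_k\ge c/\sqrt{k+1}$ for some $c>0$, which contradicts the boundedness of $s_k$. Therefore $\sum_k\alpha_k^2=\infty$, and Theorem 1(iii) applies. □

### 3.2. Application to constrained KL-TV and KL-HS models

Let $X=\mathbb R^n_+$, and let

$$f_0(x)=\sum_i\Big\{g_i\ln\frac{g_i}{(Hx+b)_i}+(Hx+b)_i-g_i\Big\},$$

where $g\ge0$, $b>0$, $0\ln0=0$, and $H$ is a nonnegative matrix with unit column sums. On $X$, the function $f_0$ is coercive and has a bounded Hessian. Both the TV and the HS penalty are nonnegative and have the form $f_1(x)=\max_{y'\in Y_0}\langle y',\ell_1(x)\rangle$, with $\ell_1$ affine and $Y_0$ compact and convex [1].

Suppose that $f_0+\beta f_1$, with $\beta>0$, is minimized under the further constraint $\ell_2(x)\in\mathcal K^\circ$. Here $\ell_2$ is affine and $\mathcal K^\circ$ is the polar of a closed convex cone $\mathcal K$. Flux conservation and norm bounds on linear measurements are of this type. The problem is (1) with

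$$F(x,y',y'')=f_0(x)+\beta\langle y',\ell_1(x)\rangle+\langle y'',\ell_2(x)\rangle,\qquad Y=Y_0\times\mathcal K.$$

The gradient of $F$ is Lipschitz on $\mathcal D$, and $X^*$ is nonempty and bounded as soon as the constraints are feasible. By Corollary 2(a), feasibility alone ensures that the computed images approach the solution set.

The KL-HS objective is smooth, so it can also be taken as $f$ in (2), with nonlinear convex constraints having locally Lipschitz gradients. If these are feasible and the solution is unique, Corollary 2(b) gives convergence of the images. Uniqueness holds, for example, when $g>0$ and $H$ is injective.

## 4. Examples

### 4.1. Stepsizes that must vanish

Consider $\min\{x:x^2\le0\}$, with $F(x,y)=x+yx^2$ on $\mathbb R\times\mathbb R_+$. Since $\partial_xF(0,y)=1$, there is no saddle point. With backtracking, Corollary 2(b) and Theorem 1 give $x_k\to0$ and $y_k\to\infty$.

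We have $x_{k+1}\ne x_k$ infinitely often, because the iteration cannot rest at $x=0$. At those iterations $A_k=2\bar y_k\ge2y_k$, so the test (5) forces $\alpha_k\le1/(4y_k)$. With that test, both the existence of a saddle point and the lower bound on the stepsizes, assumed in [1, Theorem 1], fail on this problem.

### 4.2. Square summable stepsizes

Let $F(x,y)=xy$ on $\mathbb R^2$, the Lagrangian of $\min\{0:x=0\}$. Every $\alpha_k\le1/2$ satisfies (5) with $\epsilon=1/2$. A direct computation gives

$$\|z_{k+1}\|^2=\|z_k\|^2-\alpha_k^2x_k^2-\alpha_k^2(1-\alpha_k^2)\bar y_k^2\ge(1-2\alpha_k^2)\|z_k\|^2.$$

If $z_0\ne0$ and $\sum_k\alpha_k^2<\infty$, then $\|z_k\|$ decreases to a positive limit. So $z_k$ does not converge to the unique saddle point.

Suppose moreover that $\sum_k\alpha_k=\infty$. If $x_k\to0$, then $y_{k+1}-y_k\to0$, and $y_k$ and $\bar y_k$ converge to the same nonzero number. This is incompatible with $x_{k+1}=x_k-\alpha_k\bar y_k$. Hence $\sum_k\alpha_k^2=\infty$ cannot be replaced by $\sum_k\alpha_k=\infty$ in either (i) or (iii).

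### 4.3. Several primal solutions

In Theorem 1(ii) the primal iterates need not converge to a point. Let

$$F(x,y)=-\frac{2+x\sin\ln y}{y}\qquad\text{on }[-1,1]\times[1,\infty).$$

This function is affine in $x$ and satisfies

$$\frac1{2y^2}\le\partial_yF\le\frac4{y^2},\qquad-8\le\partial_{yy}F<0,\qquad|\partial_{xy}F|\le\sqrt2.$$

Here $p\equiv0$ and $X^*=[-1,1]$. The constant step $\alpha=1/20$ satisfies (5) with $\epsilon=1/5$. The sequence $y_k$ increases to infinity, and both $y_{k+1}-y_k$ and $\bar y_k-y_k$ lie in $[0,1/(5y_k^2)]$.

For $a=e^{2\pi j+\pi/6}$, with $j$ a large integer, we have $\sin\ln y\ge1/2$ on $[a,8a]$. At least $a^3$ consecutive iterates $y_k$ lie in $[a,7a]$. Each of these iterations raises $x_k$ by at least $\alpha/(16a)$, until it reaches $1$. Thus $x_k=1$ infinitely often. In the same way, $x_k=-1$ infinitely often.

## 5. Conclusions

We have extended the convergence theorem for the alternating extragradient method to problems without saddle points, leaving the iteration unchanged and weakening its local test. With stepsizes in a compact subset of $(0,\infty)$, the primal iterates approach any nonempty bounded solution set. For convex programs with a unique solution, they converge for all bounded stepsizes that pass the test and are not square summable. Backtracking produces such stepsizes when the data have locally Lipschitz gradients.

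Two questions are not settled here. We prove no rate for the distance to the solution set. We also do not know whether, in the absence of saddle points, condition (25) can be removed for general couplings or for convex programs with several solutions.
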